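# Quantum complexity of global optimization under level set conditions

Claude

*Autonomous unpublished manuscript*

## Summary

A function on $[0,1]^d$ with Lipschitz constant $L$ is to be minimized up to an error $\varepsilon$. Its set of $\delta$-optimal points has volume at most $\varphi(\delta)$. We fix $d$, count only oracle calls, and put $N(\delta)=\varphi(\delta)(L/\delta)^d$. There are two main results.

- Let $\varphi$ be nondecreasing with $\varphi(\delta)\ge\min\{1,(32\delta/L)^d\}$, and let $\varepsilon<L/32$. The classical complexity has the order $\int_\varepsilon^\infty N(\delta)\,d\delta/\delta$. The quantum complexity lies between $c\,\Phi$ and $\Phi^{1+o(1)}$, where $\Phi\asymp\int_\varepsilon^\infty\sqrt{N(\delta)}\,d\delta/\delta$. Its order is exactly $\Phi$ if the minimal value is known or if $\varphi$ is of power type with an exponent below $d$.
- For the classes of Horn (2005), the optimal quantum error after $n$ calls has the order $n^{-4/d}$. One sequence of methods attains it without knowing the Lipschitz constant or the other class parameters.

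## Introduction

Horn (2005) studied Lipschitz functions whose level sets

$$A(f,\delta):=\{x\in[0,1]^d: f(x)\le f^*+\delta\},\qquad f^*:=\min f,$$

have volume at most $D\delta^{d/2}$ for small $\delta$. He showed that adaption improves the error from $n^{-1/d}$ to $n^{-2/d}$ and that randomization adds nothing. Quantum search on a grid also gives $n^{-2/d}$, and it needs no level set condition. We ask how far these two gains can be combined, and we answer this for general level set conditions.

Let $F_{L,\varphi}$ consist of the $L$-Lipschitz functions whose level sets have volume at most $\varphi(\delta)$. Define

$$\Psi:=\sum_{j=0}^K\nu_j,\qquad \Phi:=\sum_{j=0}^K\sqrt{\nu_j},\qquad \nu_j:=2^{jd}\varphi(L2^{-j}),$$

where $K$ is the largest integer with $L2^{-K}>\varepsilon$. Assume that $\varphi$ is nondecreasing, that $\varphi(\delta)\ge\min\{1,(32\delta/L)^d\}$, and that $\varepsilon<L/32$. Theorem 3.5.1 gives the deterministic, randomized and quantum complexities:

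$$\operatorname{comp}^{det}\asymp\operatorname{comp}^{ran}\asymp\Psi,\qquad c\,\Phi\le\operatorname{comp}^{q}\le\Phi\exp\big(C\sqrt{\ln\Phi\,\ln\ln\Phi}\big).$$

The constants depend only on $d$.

So a quantum method gains a square root at each scale, but it has to pay for the scales one after the other. If the finest scale dominates, the speed-up is quadratic. If the level sets shrink like those of a cone, there is no gain in the order. Every exponent in between occurs.

Chapter 1 describes the classes. Chapter 2 contains the algorithms, including one for an unknown Lipschitz constant. Chapter 3 reviews earlier work and proves the lower bounds. Chapter 4 treats Horn's classes, intermediate speed-ups and certified methods.

All results concern the number of oracle calls. We give no bounds on gates or storage.

## Chapter 1. The function class $F_{L,\varphi}$

Distances refer to the maximum norm, and $\lambda^d$ is the Lebesgue measure. Let $L>0$ and let $\varphi:(0,\infty)\to[0,1]$ be nondecreasing. A function $f:[0,1]^d\to\mathbb R$ belongs to $F_{L,\varphi}$ if

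$$|f(x)-f(y)|\le L\|x-y\|_\infty\quad\text{and}\quad\lambda^d(A(f,\delta))\le\varphi(\delta)$$

for all $x,y$ and all $\delta>0$. We consider nonempty classes and accuracies $0<\varepsilon<L/32$, so $K\ge5$. The constants $c,C>0$ and those hidden in $\asymp$ depend only on $d$, unless we say otherwise.

### 1.1 Properties of $F_{L,\varphi}$

The set $A(f,\delta)$ contains all points of the cube within $\delta/L$ of a minimizer. Hence

$$\varphi(\delta)\ge\min\{1,(\delta/L)^d\}.\tag{1.1}$$

In particular $\nu_j\ge1$ and $\Phi\ge K+1$. Splitting the integrals at the points $L2^{-j}$ and using monotonicity gives

$$\Psi\asymp\int_\varepsilon^\infty\varphi(\delta)\Big(\frac L\delta\Big)^d\frac{d\delta}{\delta},\qquad \Phi\asymp\int_\varepsilon^\infty\sqrt{\varphi(\delta)\Big(\frac L\delta\Big)^d}\,\frac{d\delta}{\delta}.\tag{1.2}$$

**Remark 1.1.1.** Let $\varphi(\delta)=\lambda^d(A(f,\delta))$ for one function $f$, and put $w=(L/\max\{f-f^*,\varepsilon\})^{d/2}$. The substitution $s=(L/\delta)^{d/2}$ turns (1.2) into

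$$\Psi\asymp\|w\|_2^2,\qquad\Phi\asymp\int_0^\infty\lambda^d(w\ge s)^{1/2}\,ds.$$

Thus $\Phi$ is equivalent to the norm of $w$ in the Lorentz space $L_{2,1}$. A fully quadratic speed-up would correspond to the smaller $L_2$ norm.

### 1.2 Admissible parameters

We call $\varphi$ *admissible* if

$$\varphi(\delta)\ge\min\{1,(32\delta/L)^d\}\quad\text{for all }\delta>0.\tag{1.3}$$

Only the lower bounds use this condition. They need some margin over (1.1): with equality in (1.1), every minimizer is a vertex and $2^d$ calls suffice.

Some upper bounds use the condition

$$\varphi(\delta')\le M(\delta'/\delta)^{d-\eta}\varphi(\delta)\quad\text{for all }0<\delta\le\delta'.\tag{1.4}$$

We call $\varphi$ *regular* if (1.4) holds for some $M$ with $\eta=0$. It is *of power type* if (1.4) holds for some $M$ and some $\eta>0$.

**Example 1.2.1.** Horn's class $F^d_{L,D,\varrho}$ arises from $\varphi(\delta)=\min\{1,D\delta^{d/2}\}$ for $\delta\le\varrho$ and $\varphi(\delta)=1$ otherwise. This $\varphi$ is of power type with $\eta=d/2$. Like Horn, we assume $\varrho<\min\{L,L^2D^{2/d}/4\}$.

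## Chapter 2. Optimization algorithms

The error of a returned point $x$ is $f(x)-f^*$. Classical methods use exact function values and exact real arithmetic. A quantum method may also apply unitary maps, measure, and make queries

$$|x\rangle|z\rangle\longmapsto|x\rangle|z\oplus\kappa(f(x))\rangle.$$

Here $x$ ranges over a finite set of points, and $\kappa$ maps $\mathbb R$ to bit strings of a fixed length. The point set, $\kappa$ and the unitary maps may depend on earlier outcomes, but not otherwise on $f$. This is the model of Novak (2001) and Heinrich (2002), with classical calls added. The cost is the total number of calls and queries.

We write $\operatorname{comp}^{det}(F,\varepsilon)$, $\operatorname{comp}^{ran}(F,\varepsilon)$ and $\operatorname{comp}^{q}(F,\varepsilon)$ for the least worst case cost of an error at most $\varepsilon$ on $F$. Randomized and quantum methods must succeed with probability at least $3/4$ for each $f\in F$. The quantum error numbers are

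$$e_n^q(F):=\inf\{\varepsilon:\operatorname{comp}^q(F,\varepsilon)\le n\}.$$

### 2.1 Searching the tree of cubes

Fix $J\in\mathbb N$ and numbers $b_1,\dots,b_J\ge1$. We say that $f$ *fits* if it is 1-Lipschitz and

$$2^{td}\lambda^d(A(f,64\cdot2^{-t}))\le b_t,\qquad 1\le t\le J.$$

Put $B(i,j):=\sum_{t=i+1}^j\sqrt{b_t}$. For a class $F_{L,\varphi}$ we take

$$J=K+6,\qquad b_t=2^{td}\varphi(64L2^{-t}).\tag{2.1}$$

Then $f/L$ fits for every $f\in F_{L,\varphi}$, and

$$32L2^{-J}\le\varepsilon,\qquad B(0,J)\le C\Phi,\qquad\sum_tb_t\le C\Psi.\tag{2.2}$$

In Sections 2.1 and 2.2, success is claimed for functions that fit. The cost bounds of the quantum methods hold for every input.

A cube of *level* $t$ is a closed dyadic cube $Q\subset[0,1]^d$ of side $2^{-t}$. Its midpoint is $x_Q$. For $\theta\in\mathbb R$ we call $Q$ *$\theta$-open* if $f(x_Q)\le\theta+2^{-t}$. Three facts will be used throughout.

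- **(O1)** A cube that contains a point with $f\le\theta$ is $\theta$-open.
- **(O2)** The parent of a $\theta$-open cube is $\theta$-open.
- **(O3)** If $\theta\le f^*+32\cdot2^{-j}$ and $1\le t\le j\le J$, then at most $b_t$ cubes of level $t$ have a $\theta$-open parent.

The first two follow from the Lipschitz condition. For the third, note that $f\le\theta+3\cdot2^{-t}$ on an open parent, and compare volumes.

We use the following theorem of Lee, Mittal, Reichardt, Špalek and Szegedy (2011).

**Theorem 2.1.1.** *Let $G$ be a function on a set of bit strings $z=(z_Q)$ of a fixed length. Suppose there are vectors $u_{z,Q},v_{z,Q}$ with $\sum_Q|u_{z,Q}|^2\le W$ and $\sum_Q|v_{z,Q}|^2\le W$ for all $z$, such that*

$$\sum_{Q:\,z_Q\ne z'_Q}\langle u_{z,Q},v_{z',Q}\rangle=\mathbf 1\{G(z)\ne G(z')\}$$

*for all $z,z'$. Then a quantum algorithm computes $G$ with error probability at most $1/3$ from $O(W)$ bit queries. The constant is absolute.*

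**Lemma 2.1.2.** *Let $V$ be a cube of level $i$, let $i<j\le J$, and let $0<p\le1/4$. The following procedures exist. Each has cost at most $CB(i,j)\ln(1/p)$ and fails with probability at most $p$ under the stated condition.*

1. *$\mathrm{Find}(V,j,\theta,S)$ returns a $\theta$-open cube of level $j$ that lies in $V$ and in a member of $S$, or reports that there is none. Here $S$ is a given set of cubes of one level between $i$ and $j$; we omit it if $S=\{V\}$. The condition is $\theta\le f^*+32\cdot2^{-j}$.*
2. *$\mathrm{Test}(V,j,\theta)$ decides whether $V$ contains a $\theta$-open cube of level $j$. The condition is that the true answer is yes, or that $\theta\le f^*+32\cdot2^{-j}$.*

*Proof.* One call decides whether $V$ is open. If it is not, (O2) settles both tasks.

Otherwise consider the cubes $Q\subset V$ of levels $i+1,\dots,j$. Set $z_Q=1$ if $Q$ is open and contains, or is contained in, a member of $S$. Set $z_Q=0$ otherwise. Two queries to $f$ simulate one query to $z$. By (O2), the label 1 passes to ancestors.

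Order the cubes of level $j$ depth first. Let $G(z)$ be the first one with label 1, or $\infty$ if there is none. Let $P_z$ consist of $G(z)$ and its ancestors below $V$; it is empty if $G(z)=\infty$. Let $C_z$ consist of the cubes that have label 0, lie entirely before $G(z)$, and whose parent has label 1 or equals $V$. For $Q$ of level $t$ put

$$u_{z,Q}=\big(b_t^{1/4}\mathbf 1\{Q\in P_z\},\ b_t^{-1/4}\mathbf 1\{Q\in C_z\}\big),$$

and obtain $v_{z,Q}$ by exchanging the two coordinates.

Suppose $G(z)<G(z')$. Then $G(z)$ has label 0 in $z'$. The largest cube of $P_z$ with label 0 in $z'$ does not contain $G(z')$, so it lies before $G(z')$. It is the only element of $P_z\cap C_{z'}$, and the two labels differ there. Moreover $P_{z'}\cap C_z=\emptyset$. If $G(z)=G(z')$, both intersections are empty. So the identity in Theorem 2.1.1 holds.

For Find, restrict $G$ to the labelings in which $C_z$ has at most $b_t$ cubes of each level $t$. By (O3) this includes the actual labeling. We may take $W=2B(i,j)$.

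For Test, replace $C_z$ by the empty set whenever $G(z)<\infty$. The identity then holds for the function $\mathbf 1\{G(z)<\infty\}$. Now only the labelings with answer no need a size restriction.

Majority voting reduces the failure probability to $p$. □

### 2.2 The case of a known Lipschitz constant

In all methods, $y$ denotes the least function value found so far. When Find returns a cube, we evaluate its midpoint and update $y$. The output is a point with value $y$.

**Theorem 2.2.1.** *For functions that fit, the error $2\cdot2^{-J}$ is achieved*

1. *deterministically at cost $1+\sum_tb_t$,*
2. *by a quantum method that is given $f^*$, at cost $CB(0,J)$,*
3. *by a quantum method that is not given $f^*$, at cost $C\sum_t(J-t+1)^2\sqrt{b_t}$.*

*Proof.* 1. This is the usual branch and bound method; compare Perevozchikov (1990) and Horn (2005). Begin with the midpoint of $[0,1]^d$. In step $t$, select the evaluated cubes of level $t-1$ that are $y$-open, and evaluate the midpoints of their children. By (O1) no minimizer is discarded. So $y\le f^*+2^{-t}$ before step $t$, and by (O3) this step costs at most $b_t$.

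2. Call $\mathrm{Find}([0,1]^d,J,f^*)$ and use (O1).

3. Begin with the midpoint again. In step $t=1,\dots,J$, form the four thresholds $\theta=y-l2^{-t}$, $0\le l\le3$. For each, call $\mathrm{Find}([0,1]^d,t,\theta)$ with $p=2^{-(J-t+5)}$.

Suppose $y-f^*\le4\cdot2^{-t}$ before the step. Then one threshold lies in $[f^*,f^*+2^{-t}]$, and so $y-f^*\le2\cdot2^{-t}$ afterwards. The failure probabilities add up to at most $1/4$. The cost is at most $C\sum_t(J-t+1)B(0,t)$, which gives the stated bound. □

The third method starts from the root for every binary digit of $f^*$. This is harmless if $b_t$ grows geometrically. Otherwise it can destroy the whole gain.

The next method learns most digits inside small subcubes. A random subcube need not contain a minimizer. Its best value is still useful, because it excludes a large part of the competing subcubes.

Put

$$B:=B(0,J),\qquad\Lambda:=\lceil\log_2(4B^2)\rceil,\qquad R:=\lceil\exp\sqrt{\Lambda\ln\Lambda}\,\rceil,$$

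and let $\gamma(V):=\min_Vf-f^*$. Fix a cube $V$ of level $i$, and let $y\le f(x_V)$ be a value attained in $V$. We call $y$ *final for level $j$* if

$$y-f^*\le32\max\{\gamma(V),2^{-j}\}.\tag{2.3}$$

We define two steps for $i<j\le J$.

- $\mathrm{Locate}(j)$ uses bisection to find the least $t\in\{i+1,\dots,j\}$ for which $\mathrm{Test}(V,t,y-8\cdot2^{-t})$ says yes.
- $\mathrm{Improve}(j)$ computes this $t$ and calls $\mathrm{Find}(V,t,y-8\cdot2^{-t})$.

If all answers are no, Locate returns $j$. Since $J\le B$, a bisection needs at most $\Lambda$ tests.

**Lemma 2.2.2.** *Suppose $y$ is not final for level $j$, and put $\Delta=y-f^*$. Then all calls in $\mathrm{Improve}(j)$ satisfy the conditions of Lemma 2.1.2, as long as none of them fails. In that case*

$$7\cdot2^{-t}\le\Delta\le17\cdot2^{-t},$$

*and the new value satisfies $y-f^*\le\frac{10}{17}\Delta$.*

*Proof.* The test at level $t$ asks whether some cube $Q\subset V$ of that level has $f(x_Q)\le y-7\cdot2^{-t}$. If $Q$ has this property, so do its children at level $t+1$. At level $i$ the answer is no.

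If the answer at level $t$ is no, (O1) gives $\Delta-\gamma(V)<8\cdot2^{-t}$. Since $\gamma(V)<\Delta/32$, it follows that $\Delta<8.5\cdot2^{-t}$. Hence every test satisfies its condition. The answer at level $j$ is yes, because $\Delta>32\cdot2^{-j}$.

At the least level $t$ with answer yes we therefore have $7\cdot2^{-t}\le\Delta\le17\cdot2^{-t}$. So Find satisfies its condition, and it lowers $y$ by at least $7\cdot2^{-t}\ge7\Delta/17$. □

The method $\mathrm{Descend}(V,j)$ is shown in Figure 2.1. Every recursive call has its own variable $y$.

```
Descend(V, j), where V has level i < j:
  set y := f(x_V);
  cut (i, j] from left to right into segments (i', j'], each as long as
    possible with B(i', j') ≤ B(i, j)/R, but of length at least one;
  for each segment (i', j'] in turn do
    if j' = i' + 1 then apply Improve(j') twice;
    else perform 500 Λ² rounds of the following steps:
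      (a) apply Improve(j') nine times;
      (b) set t := Locate(j'); if t ≤ i' then end the round;
      (c) draw s uniformly from {1, ..., Λ}; put each cube of level i'
          into S independently with probability 2^(-s);
      (d) if Find(V, t, y, S) returns a cube, let W be its ancestor of
          level i'; call Descend(W, j') and update y;
  return a point with value y.
```

*Figure 2.1: The method Descend.*

**Theorem 2.2.3.** *Let $f$ fit. With probability at least $3/4$, the value returned by $\mathrm{Descend}(V,j)$ satisfies (2.3). In particular, $\mathrm{Descend}([0,1]^d,J)$ achieves the error $32\cdot2^{-J}$. Its cost is at most $B\exp(C\sqrt{\Lambda\ln\Lambda})$.*

*Proof.* 1. *Error estimation.* We use induction on $j-i$. Apart from its recursive calls, Descend calls Test and Find at most $2^{C\Lambda}$ times. Choose their failure probability $p$ with $\ln(1/p)\le C\Lambda$ so that these probabilities add up to at most $1/8$. It remains to analyze the method when Test and Find never fail under their conditions.

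The initial value is final for level $i$. Consider a segment $(i',j']$, and assume that $y$ is final for $i'$. A final value stays final, since $y$ never increases. As long as $y$ is not final for $j'$, we have $y-f^*\le32\cdot2^{-i'}$. For a segment of length one, Lemma 2.2.2 and $(10/17)^2<1/2$ show that $y$ becomes final for $j'$.

Now take a longer segment, and a round in which $y$ is not final for $j'$ at step (b). Let $\Delta=y-f^*$ at that moment. Since $(10/17)^9<1/100$, we have $\Delta<2^{-i'}$. So Lemma 2.2.2 gives $t>i'$, and the call of Find in (d) satisfies its condition.

Let $H$ be the set of cubes $W\subset V$ of level $i'$ that contain a $y$-open cube of level $t$. Among the cubes of level $i'$ in $V$,

$$\{W:\gamma(W)\le\Delta\}\subset H\subset\{W:\gamma(W)\le2\Delta\}.\tag{2.4}$$

By (O3) we have $1\le|H|\le b_t\le2^{\Lambda-2}$.

Order $H$ by increasing $\gamma$. Call the round *successful* if $S\cap H$ consists of exactly one cube $W$, this cube is among the first $\lceil|H|/2\rceil$, and the recursive call succeeds.

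With probability $1/\Lambda$ we draw the $s$ with $2|H|\le2^s<4|H|$. For this $s$ and each $W\in H$,

$$P(S\cap H=\{W\})\ge2^{-s}(1-|H|2^{-s})\ge\frac1{8|H|}.$$

By the induction hypothesis, the round is therefore successful with conditional probability at least $3/(64\Lambda)$.

Suppose that $y$ is still not final at step (b) of the next round, with data $\Delta'$ and $H'$. Then $\Delta'\le\Delta/100$, so (2.4) gives $H'\subset H$. After a successful round, the recursive call has produced $y-f^*\le32\max\{\gamma(W),2^{-j'}\}$. Since $y$ is not final, this maximum equals $\gamma(W)$. Step (a) then gives $2\Delta'<\gamma(W)$. By (2.4) it follows that $|H'|<|H|/2$.

So if $y$ is not final at the end of the segment, fewer than $\Lambda$ rounds were successful. We compare with a binomial variable of mean $500\Lambda^2\cdot3/(64\Lambda)>22\Lambda$. By Chernoff's bound, this event has probability at most $e^{-10\Lambda}$. There are at most $J\le2^\Lambda$ segments, and $2^\Lambda e^{-10\Lambda}<1/8$. This completes the induction.

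2. *Cost estimation.* Two consecutive segments together have weight greater than $B(i,j)/R$. Hence there are at most $2R+1$ segments. Without its recursive call, a round costs at most $C\Lambda^2B(i,j)$.

Let $\tau(x)$ be the largest ratio of the cost of Descend to $B(i,j)$ among calls with $B(i,j)\le x$. Put $\tau(x)=0$ for $x<1$. The segment weights add up to $B(i,j)$, and each recursive call has weight at most $B(i,j)/R$. Therefore

$$\tau(x)\le CR\Lambda^4+500\Lambda^2\,\tau(x/R).$$

Iteration gives

$$\tau(B)\le CR\Lambda^4(500\Lambda^2)^{1+\ln B/\ln R}\le\exp(C\sqrt{\Lambda\ln\Lambda}).\qquad\square$$

### 2.3 The case of an unknown Lipschitz constant

Following Horn (2005), we divide the budget among increasing guesses for $L$. Two fixed shapes for the sequence $(b_t)$ replace the knowledge of $\varphi$.

**Theorem 2.3.1.** *There are quantum methods $U(\varepsilon,n)$ of cost at most $n$ that depend only on $d$, $\varepsilon$ and $n$ and have the following property. For each class $F=F_{L,\varphi}$ there is a constant $C_F$ such that $U(\varepsilon,n)$ achieves the error $\varepsilon<L/32$ on $F$ whenever*

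1. *$\varphi$ is of power type and $n\ge C_F\Phi$, or*
2. *$\varphi$ is regular and $n\ge\Phi\exp(C_F\sqrt{\ln\Phi\ln\ln\Phi})$.*

*Proof.* For $k=1,2,\dots$, let $J$ be the least positive integer with $32\cdot2^{k-J}\le\varepsilon$. Apply two methods to $2^{-k}f$:

- the third method of Theorem 2.2.1, with $\sqrt{b_t}=1+\beta(J-t+1)^{-4}$;
- Descend, with $\sqrt{b_t}=1+\beta(J-t+1)^{-1}$.

For each, use the largest $\beta\in\mathbb N$ for which its cost bound is at most $n/(4k^2)$. Skip the method if there is no such $\beta$. Return the best point found, or the midpoint if nothing was run. The total cost is at most $n$.

Fix $k$ with $2^k\ge L$. Let $b_t^*$ be given by (2.1) with $2^k$ in place of $L$. By (1.2) and (2.2),

$$J\le\sum_t\sqrt{b_t^*}\le C_F\Phi.$$

It suffices that one of the two methods is run with $b_t\ge b_t^*$ for all $t$.

In the first case, (1.4) gives $b_t^*\le M2^{-\eta(J-t)}b_J^*$. So $\beta=C_F\Phi$ is large enough for the first method. Its cost is at most $C(\beta+J^3)$. Since $b_1^*\ge1$, we have $2^{\eta J/2}\le C_F\Phi$, and the cost is at most $C_F\Phi$.

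In the second case, $b_t^*\le Mb_{t'}^*$ for $t\le t'$. Hence $(J-t+1)\sqrt{b_t^*}\le C_F\Phi$, and $\beta=C_F\Phi$ is large enough for Descend. Then $B\le C_F\Phi\ln\Phi$, and Theorem 2.2.3 gives the claim. □

## Chapter 3. Optimality results

### 3.1 Some known complexity results

Classical upper bounds under power conditions on the level sets go back to Perevozchikov (1990). Horn (2005) proved that the order $L^2D^{2/d}n^{-2/d}$ is optimal on his classes, also for randomized methods. For methods that must certify their answer, the cost on a single function is governed by an integral equivalent to $\Psi$. See Hansen, Jaumard and Lu (1991) for $d=1$, and Bachoc, Cesari and Gerchinovitz (2021) for general $d$. Zhao (2026) removed the remaining logarithmic gap.

In the quantum setting, Goćwin (2006) treated Hölder classes without a level set condition. This contains our case $\varphi=1$. The underlying discrete algorithms are those of Grover (1996) and Dürr and Høyer (1996).

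Belovs (2013) and Montanaro (2018) detect a marked vertex in a tree of size $T$ and depth $h$ with $O(\sqrt{Th})$ steps. Quantum branch and bound methods were given by Montanaro (2020) and Chakrabarti et al. (2022). Alexandru et al. (2020) applied the former to Lipschitz optimization. Apart from logarithms, these optimization bounds contain $\sqrt T$ times at least the first power of $h$. In our setting $T\le C\Psi$ and $h\asymp K$. So these methods already give the rate for Horn's classes up to logarithmic factors. They do not give the right exponent when $\Psi$ is a power of $K$.

Lemma 2.1.2 combines known ideas. Its weights correspond to the conductances of Belovs (2013). The use of the first marked item follows Kothari (2014); see also Beigi and Taghavi (2020). The recursion in Descend is related to the classical search with little memory of Karp, Saks and Wigderson (1986). Its random subsets are those of Valiant and Vazirani (1986).

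Our lower bound uses the weighted adversary method of Ambainis (2002) and Høyer, Neerbek and Shi (2002). The latter proved the logarithmic bound for ordered search, which resembles the case of bounded $\nu_j$. Aaronson and Ambainis (2005) showed that depth obstructs a quadratic speed-up when a method has to move along edges. Our methods may query any point, so the depth has to be enforced by hiding the level sets.

To our knowledge, neither the lower bound for general $\varphi$ nor a matching upper bound for an unknown minimal value was known.

### 3.2 A family of fooling functions

Let $\varphi$ be admissible. By scaling we may assume $L=1$.

**Lemma 3.2.1.** *Let $q\in\{1/2,1\}$. There are powers of two $1=r_0>r_1>\dots>r_m>8\varepsilon$ and integers $N_0=1,N_1,\dots,N_m$, each a power of $2^d$, with the following properties. With $v_k:=N_kr_k^d$,*

$$r_k\le r_{k-1}/4,\qquad v_k\le4^{-d}v_{k-1},\qquad2^dv_k\le\varphi(r_k/8)\qquad(1\le k\le m),\tag{3.1}$$

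*and $\sum_{k=1}^mN_k^q\ge c\sum_{j=0}^K\nu_j^q$.*

*Proof.* Group the indices $5,\dots,K$ by the value of $\lfloor\log_{8^d}(1/\varphi(2^{-j}))\rfloor$. Each group is an interval. If $j^*$ is its last index, then $\nu_j\le8^d2^{-(j^*-j)d}\nu_{j^*}$ within the group. The terms with $j<5$ are bounded by a constant. So the last indices of the groups carry a fixed fraction of $\sum_j\nu_j^q$.

Keep every second one of these indices, choosing the alternative with the larger sum. We obtain $j_1<\dots<j_m$ with

$$j_{k+1}\ge j_k+2,\qquad\varphi(2^{-j_{k+1}})\le8^{-d}\varphi(2^{-j_k}).$$

Put $r_k=8\cdot2^{-j_k}$, and let $N_k$ be the largest power of $2^d$ not exceeding $32^{-d}\nu_{j_k}$. By (1.3) we have $N_k\ge1$. Moreover

$$8^{-d}\varphi(2^{-j_k})<v_k\le4^{-d}\varphi(2^{-j_k}),$$

and all claims follow. □

In a cube of side $r$ we fix two disjoint closed subcubes of side $r/4$, both at distance at least $r/8$ from the boundary. We call them its *pockets*.

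A parameter $\omega$ consists of permutations $\pi_k$ of $\{1,\dots,N_k\}$ for $1\le k\le m$, and of bits $\sigma_{k,a}$ for $0\le k\le m$ and $1\le a\le N_k$. It determines stages $0,\dots,m$. Stage $k$ consists of $N_k$ numbered cubes of side $r_k$ with disjoint interiors. Stage 0 is $[0,1]^d$. The bit $\sigma_{k,a}$ selects a pocket of cube number $a$ of stage $k$.

To build stage $k+1$ we first choose *blocks*.

- If $v_{k+1}\ge(r_k/4)^d$, the blocks are the selected pockets of the cubes numbered $1,\dots,v_{k+1}/(r_k/4)^d$. By (3.1), this integer is at most $N_k$.
- Otherwise there is one block. It is the cube of volume $v_{k+1}$ that is concentric with the selected pocket of cube 1.

Cut the blocks into $N_{k+1}$ cubes of side $r_{k+1}$. List them by the number of their parent and then by their position within the block. The cube in place $\pi_{k+1}(a)$ receives the number $a$. Thus the family relations between the numbers of stages $k,\dots,m$ depend only on $\pi_{k+1},\dots,\pi_m$.

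Cube 1 of stage $m$ and its ancestors are called *winning*. Let $a_k$ be the winning number of stage $k$. Let $E_k$ be the union of the cubes of stage $k$. Let $E_{m+1}$ consist of the midpoint of the selected pocket of the last winning cube. Define

$$f_\omega(x):=\max_{1\le k\le m+1}\min\{\operatorname{dist}(x,E_k),\,r_{k-1}/8\}.$$

**Lemma 3.2.2.** *We have $f_\omega\in F_{1,\varphi}$ and $\min f_\omega=0$. The set $A(f_\omega,\varepsilon)$ lies in the selected pocket of every winning cube.*

*Proof.* The function is 1-Lipschitz and nonnegative, and it vanishes on $E_{m+1}$. For $\delta<r_m/8$, its level set lies in the ball of radius $\delta$ about that point. This gives the volume bound for such $\delta$, and also the last claim. For $\delta\ge1/8$ we have $\varphi(\delta)=1$.

Let $r_k/8\le\delta<r_{k-1}/8$ with $1\le k\le m$. Then the level set lies within distance $\delta$ of $E_k$. If the blocks of $E_k$ are pockets, their side exceeds $2\delta$, and the volume is at most $2^dv_k$. If there is a single smaller block, the volume is at most

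$$(v_k^{1/d}+2\delta)^d\le\max\{2^dv_k,(4\delta)^d\}.$$

By (3.1) and (1.3), both bounds are at most $\varphi(\delta)$. □

For $1\le k\le m$ we define a random *move* from $\omega$ to $\omega'$:

1. Draw $b$ uniformly from $\{1,\dots,N_k\}$.
2. Exchange $\pi_k(a_k)$ and $\pi_k(b)$.
3. Draw new independent fair bits for the numbers $a_k$ and $b$ of stage $k$ and for all their descendants.

The case $b=a_k$ is allowed. The move changes neither $a_k$ nor the sets of descendant numbers, so its transition matrix is symmetric. The cubes of stage $k$ stay in place, but the cube numbered $b$ in $\omega$ is the winning cube of $\omega'$. We call the winning cubes of stage $k$ in $\omega$ and in $\omega'$ the *affected* cubes.

We write $\mathbb P_k$ and $\mathbb E_k$ when $\omega$ is uniform and $\omega'$ arises by this move. The pair $(\omega,\omega')$ is then exchangeable.

Let $h_x(\omega)$ be the last stage with a cube whose interior contains $x$. Let $g_x(\omega)$ be the last stage whose winning cube has $x$ in its interior. Either number is $-1$ if there is no such stage.

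**Lemma 3.2.3.** *The move at stage $k$ has the following properties.*

1. *If $f_\omega(x)\ne f_{\omega'}(x)$, then $g_x(\omega)\ge k$ or $g_x(\omega')\ge k$.*
2. *With probability at least $1/2$, the sets $A(f_\omega,\varepsilon)$ and $A(f_{\omega'},\varepsilon)$ are disjoint.*
3. *Fix $\omega$ and $b$, and let $x$ be interior to an affected cube. Then $h_x(\omega')\ge k+s$ has probability at most $2^{-s}$, for $s=0,1,\dots$.*

*Proof.* 1. The sets $E_l$ with $l\le k$ do not change. Those with $l>k$ change only inside the pockets of the affected cubes. A point that is interior to neither cube has distance at least $r_k/8\ge r_{l-1}/8$ from these pockets. So no term in the definition of $f_\omega(x)$ changes.

2. If $b\ne a_k$, the winning cubes differ. If $b=a_k$, the selected pockets differ with probability $1/2$. Now apply Lemma 3.2.2.

3. Reveal the new bits stage by stage. To lie in a cube of the next stage, $x$ must lie in the selected pocket of its present cube. This has conditional probability at most $1/2$. □

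### 3.3 A lower bound for quantum methods

**Theorem 3.3.1.** *Let $\varphi$ be admissible. A quantum method that achieves the error $\varepsilon$ on $\{f\in F_{L,\varphi}:f^*=0\}$ has cost at least $c\,\Phi$.*

*Proof.* Use the family above with $q=1/2$, and let the method have cost $n$. The family is finite, so we can keep all classical data in registers and defer all measurements.

The method then alternates between fixed unitary maps and $n$ oracle maps. The state space splits into orthogonal components indexed by the query point $x$. On the component of $x$, an oracle map acts by a unitary that depends on $\omega$ only through $f_\omega(x)$.

Let $\psi_\omega$ be the current state, and put

$$Z:=\sum_{k=1}^m\sqrt{N_k}\;\mathbb E_k\|\psi_\omega-\psi_{\omega'}\|^2.$$

Initially $Z=0$. If two inputs have disjoint sets of $\varepsilon$-optimal points, their output laws have total variation distance at least $1/2$. Their final states then have distance at least $1/2$. By Lemma 3.2.3, the final value satisfies

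$$Z\ge\frac18\sum_{k=1}^m\sqrt{N_k}.\tag{3.2}$$

The fixed unitary maps do not change $Z$. Consider an oracle map, and let $\alpha_x(\omega)$ be the norm of the component of $\psi_\omega$ at $x$. The inner product of $\psi_\omega$ and $\psi_{\omega'}$ changes by at most

$$2\sum_{x:\,f_\omega(x)\ne f_{\omega'}(x)}\alpha_x(\omega)\alpha_x(\omega').$$

By the first part of Lemma 3.2.3 and exchangeability, $Z$ grows by at most

$$8\sum_x\sum_k\sqrt{N_k}\;\mathbb E_k\big[\alpha_x(\omega)\alpha_x(\omega')\mathbf 1\{g_x(\omega)\ge k\}\big].\tag{3.3}$$

Fix $x$. If $g_x(\omega)\ge k$, then $h_x(\omega')\ge k$. So the indicator in (3.3) is the sum over $s,s'\ge0$ of

$$I_{k,s,s'}:=\mathbf 1\{g_x(\omega)=k+s,\ h_x(\omega')=k+s'\}.$$

The third part of Lemma 3.2.3 gives

$$\mathbb E_k[I_{k,s,s'}\mid\omega]\le2^{-s'}\,\mathbf 1\{g_x(\omega)=k+s\}.$$

Now perform the move from $\omega'$ to $\omega$ instead. The event $g_x(\omega)\ge k$ requires that $b$ is the number of the cube whose interior contains $x$. This has probability at most $1/N_k$. Since $h_x\ge g_x$, the same part of the lemma gives

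$$\mathbb E_k[I_{k,s,s'}\mid\omega']\le N_k^{-1}2^{-s}\,\mathbf 1\{h_x(\omega')=k+s'\}.$$

Let $\mathbb E$ denote the mean over uniform $\omega$. By the Cauchy–Schwarz inequality,

$$\sqrt{N_k}\,\mathbb E_k[\alpha_x(\omega)\alpha_x(\omega')I_{k,s,s'}]\le2^{-(s+s')/2}\big(\mathbb E[\alpha_x^2;\,g_x=k+s]\big)^{1/2}\big(\mathbb E[\alpha_x^2;\,h_x=k+s']\big)^{1/2}.$$

For fixed $s$ and $s'$, the events in each factor are disjoint as $k$ varies. A second application of Cauchy–Schwarz bounds the sum over $k$ by $2^{-(s+s')/2}\,\mathbb E\alpha_x^2$.

We have $\sum_{s,s'}2^{-(s+s')/2}<12$ and $\sum_x\alpha_x^2=1$. So (3.3) is at most 96. Together with (3.2) and Lemma 3.2.1 this yields

$$n\ge\frac1{768}\sum_{k=1}^m\sqrt{N_k}\ge c\,\Phi.\qquad\square$$

### 3.4 A lower bound for randomized methods

The same family provides the classical benchmark.

**Lemma 3.4.1.** *Let $\varphi$ be admissible. A randomized method that achieves the error $\varepsilon$ on $\{f\in F_{L,\varphi}:f^*=0\}$ has cost at least $c\,\Psi$.*

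*Proof.* Take $q=1$, and let the method have cost $n$. Call a cube *touched* if its interior contains an evaluation point. Let $T_k$ be the number of touched cubes of stage $k$.

Run the method on $f_\omega$ and $f_{\omega'}$ with the same random numbers. For each pair, both runs succeed with probability at least $1/2$. By Lemma 3.2.3, the runs therefore differ with $\mathbb P_k$-probability at least $1/4$.

The first point with different values is used in both runs, and it is interior to an affected cube. So one run touches the cube of stage $k$ that is winning for the other input. Given the input of that run, this cube is uniform among the $N_k$ cubes. Hence $1/4\le2\,\mathbb ET_k/N_k$.

Now fix the permutations. As in the first part of Lemma 3.2.3, $f_\omega(x)$ depends only on the bits of the cubes whose interiors contain $x$. Reveal these bits whenever $x$ is evaluated. The bits of untouched cubes remain independent and fair. Once a point has entered its first untouched cube, it enters each further one with conditional probability at most $1/2$. So $\sum_k\mathbb ET_k\le2n$, and $n\ge\frac1{16}\sum_{k=1}^mN_k\ge c\,\Psi$. □

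### 3.5 Conclusion

**Theorem 3.5.1.** *Let $\varphi$ be admissible, let $0<\varepsilon<L/32$, and put $F=F_{L,\varphi}$.*

1. *Classical methods: $\operatorname{comp}^{det}(F,\varepsilon)\asymp\operatorname{comp}^{ran}(F,\varepsilon)\asymp\Psi$.*
2. *Quantum methods: $c\,\Phi\le\operatorname{comp}^q(F,\varepsilon)\le\Phi\exp(C\sqrt{\ln\Phi\ln\ln\Phi})$.*
3. *Known minimal value: $\operatorname{comp}^q(\{f\in F:f^*=0\},\varepsilon)\asymp\Phi$.*
4. *If $\varphi$ is of power type, then $\operatorname{comp}^q(F,\varepsilon)\asymp\Phi\asymp\sqrt\Psi$. Here the constants also depend on $M$ and $\eta$.*

*Proof.* The lower bounds are Theorem 3.3.1 and Lemma 3.4.1. The upper bounds follow from Theorems 2.2.1 and 2.2.3 with (2.1) and (2.2).

For the last part, (1.4) gives $\nu_j\le M2^{-\eta(K-j)}\nu_K$ and $b_t\le M2^{-\eta(J-t)}b_J$. So $\Phi$, $\sqrt\Psi$ and $\sum_t(J-t+1)^2\sqrt{b_t}$ all have the order $\sqrt{\nu_K}$. □

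Two questions remain open. We do not know whether the factor $\Phi^{o(1)}$ in the second part can be removed. We also do not know whether Theorem 2.3.1 extends to $\varphi$ that are not regular.

## Chapter 4. Applications

### 4.1 Horn's classes

**Corollary 4.1.1.** *Let $F=F^d_{L,D,\varrho}$ be as in Example 1.2.1. For all sufficiently large $n$,*

$$e_n^q(F)\asymp L^2D^{2/d}\,n^{-4/d}.$$

*There are quantum methods $U_n$ of cost at most $n$, depending only on $d$ and $n$, that achieve the error $C_F\,e_n^q(F)$ on every such class.*

*Proof.* In (2.1) we have $b_t\le CDL^{d/2}2^{td/2}$ if $64L2^{-t}\le\varrho$, and $b_t\le(64L/\varrho)^d$ otherwise. So for small $\varepsilon$, the third method of Theorem 2.2.1 costs at most $CD^{1/2}L^{d/2}\varepsilon^{-d/4}$.

These classes need not satisfy (1.3). For the lower bound we therefore use fooling functions of the kind in Horn (2005), Theorem 3.3.1. Put $l=D^{1/d}\sqrt{2\varepsilon}/2$. For small $\varepsilon$, the cube $[0,l]^d\subset[0,1]^d$ contains $N=\lfloor lL/(4\varepsilon)\rfloor^d$ cubes of side $4\varepsilon/L$ with disjoint interiors. Denote their midpoints by $z_a$, and set

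$$f_a(x)=\min\{2\varepsilon,L\|x-z_a\|_\infty\}+L\max\{0,\|x\|_\infty-l\}.$$

The two terms vary on regions with disjoint interiors, so $f_a$ is $L$-Lipschitz. Its level set lies in a cube of side $2\delta/L$ if $\delta<2\varepsilon$, and in one of side $l+\delta/L$ otherwise. For $\delta\le\varrho$, this side is at most $D^{1/d}\sqrt\delta$. Hence $f_a\in F$.

An $\varepsilon$-optimal point identifies $a$. A query to $f_a$ can be simulated by two queries to the indicator of $a$. Finding one marked item among $N$ needs $c\sqrt N$ quantum queries (Bennett et al., 1997). Since $\sqrt N\asymp D^{1/2}L^{d/2}\varepsilon^{-d/4}$, the first claim follows.

Let $U_n$ return the best result of the methods $U(2^kn^{-4/d},\lfloor n/(2k^2)\rfloor)$, $k\ge1$. At the $k$-th accuracy, $\Phi\le C_F2^{-kd/4}n$. Choose $k$, depending only on $F$, so large that the first part of Theorem 2.3.1 applies for all large $n$. The error is then at most $2^kn^{-4/d}$. The finitely many remaining $n$ are absorbed into $C_F$. □

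So the methods $U_n$ are universal in Horn's sense. Their exponent is four times that of non-adaptive classical methods.

### 4.2 Speed-ups below the square root

Let $L=1$ and $a\ge0$. Put

$$\varphi(\delta)=\min\{1,(32\delta)^d(1+a+\ln(1/\delta))^a\}$$

for $\delta\le1/32$, and $\varphi(\delta)=1$ otherwise. This function is nondecreasing, admissible and regular. We have $\nu_j\asymp(j+1)^a$, where the constants now also depend on $a$. Theorem 3.5.1 gives

$$\operatorname{comp}^{ran}\asymp\big(\ln\tfrac1\varepsilon\big)^{1+a},\qquad\operatorname{comp}^{q}=\big(\ln\tfrac1\varepsilon\big)^{1+a/2+o(1)}.$$

The ratio of the exponents takes every value in $[1,2)$. For $a=0$, both complexities have the exact order $\ln(1/\varepsilon)$. By Theorem 2.3.1, the quantum exponent is attained without knowledge of $a$ or $L$.

### 4.3 Certified methods

Call a method *certified* if it achieves the error $\varepsilon$ on all $L$-Lipschitz functions. Its cost may depend on the input. On each function with Lipschitz constant at most $L/2$, one classical branch and bound method is within a constant factor of every certified classical method (Zhao, 2026). This has no quantum counterpart.

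**Corollary 4.3.1.** *Let $\varepsilon/L$ be sufficiently small. For every certified quantum method there is an $(L/2)$-Lipschitz function $f$ on which its expected cost is at least $c\ln(L/\varepsilon)$, while another certified quantum method costs at most $C\sqrt{\ln(L/\varepsilon)}$ on $f$.*

*Proof.* Take $F=F_{L/2,\varphi}$ with $\varphi(\delta)=\min\{1,(64\delta/L)^d\}$. Suppose the expected cost is at most $n$ throughout $F$. Stop the method after $12n$ calls, run it twice, and keep the better point. This succeeds with probability at least $8/9$. Theorem 3.3.1 gives $n\ge c\ln(L/\varepsilon)$.

Now fix any $f\in F$. The deterministic method of Theorem 2.2.1, run with the constant $L$, is certified. On $f$ it uses at most $C\ln(L/\varepsilon)$ points. Apply Grover search to look for one of these points at which the input differs from $f$. If one is found and confirmed, run the deterministic method. Otherwise return its output for $f$.

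If the input agrees with $f$ at all these points, that output is correct. If it does not, the search detects this with probability at least $3/4$. So the new method is certified, and on $f$ it costs at most $C\sqrt{\ln(L/\varepsilon)}$. □
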